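# A Short Proof of the Minimax Regret Theorem for Soft Thresholding of a Restricted Normal Mean

Claude

*Autonomous unpublished manuscript*

**Summary.** A normal mean, known to lie in a symmetric interval, is estimated by soft thresholding. The variance is known, the loss is squared error, and regret is measured against ideal linear shrinkage. Droge (2002) showed that exactly one threshold minimizes the maximal regret, and that it decreases strictly with the length of the interval until it reaches its unrestricted value. We prove the whole of his theorem by elementary calculus, without imported lemmas or numerical approximations. The optimal threshold is written down as the larger of two monotone functions, and its optimality is checked at two parameter points. The unrestricted problem, whose solution was an input to the earlier proof, is covered by the same argument.

*AMS subject classifications:* Primary 62C20; secondary 62F10.

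*Key words:* Bounded normal mean, soft thresholding, minimax regret, equalizing threshold.

## 1 Introduction

Let a single observation

$$y\sim N(\theta,\sigma^2),\qquad |\theta|\le c, \tag{1}$$

be given, where $\sigma>0$ and $c>0$ are known. The value $c=\infty$ stands for an unrestricted mean. An estimator $\hat\theta$ is judged by its risk $R(\hat\theta,\theta)=E(\hat\theta-\theta)^2$.

Minimax estimation in model (1) was studied by Casella & Strawderman (1981) and Bickel (1981). Donoho & Johnstone (1994) compared soft thresholding with ideal rules that may depend on $\theta$. Droge (1998) found the soft threshold with the smallest maximal regret for $c=\infty$. The main result of Droge (2002), his Theorem 2, treats finite $c$ and describes how the solution depends on $c$.

The proof of that theorem starts from the unrestricted solution and from a detailed description of the regret function, both taken from Droge (1998). It also uses noncentral $\chi^2$ series, a lemma on sign changes from Droge (1993), and a comparison of two numerically computed thresholds. The proof given here needs none of these. Its main device is the threshold which makes the regret at a given point equal to the regret at the origin. Minimizing this threshold over the point locates the unrestricted solution, and the triangle inequality replaces the numerical comparison.

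Section 2 states the result and compares the two proofs. Section 3 recalls its consequence for regression. The proofs are collected in the Appendix.

## 2 Minimax regret thresholding

### 2.1 The estimators

Put $\tau=\theta/\sigma$ and $b=c/\sigma$, and let $Z$ be standard normal with density $\phi$. The soft threshold estimators are

$$\hat\theta^S_\lambda=\sigma\eta_\lambda(y/\sigma),\qquad \eta_\lambda(x)=\operatorname{sgn}(x)(|x|-\lambda)_+,\qquad \lambda\in[0,\infty].$$

They are compared with the linear shrinkers $ky$, $k\in[0,1]$, whose risks satisfy

$$\sigma^{-2}R(ky,\theta)=k^2+(1-k)^2\tau^2\ \ge\ \frac{\tau^2}{1+\tau^2}, \tag{2}$$

with equality for the ideal choice $k=\tau^2/(1+\tau^2)$.

### 2.2 The regret criterion

As in Droge (2002), the regret of $\hat\theta^S_\lambda$ is its excess risk over the ideal linear shrinker. It equals $\sigma^2r(\lambda,\tau)$, where

$$r(\lambda,\tau)=E\{\eta_\lambda(\tau+Z)-\tau\}^2-\frac{\tau^2}{1+\tau^2}. \tag{3}$$

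Droge (1998) showed that $r\ge0$, so that the benchmark is also the smallest risk among all linear and soft threshold estimators. This fact only serves to interpret (3); a short proof is included at the end of the Appendix.

Since $\eta_\lambda$ is odd, $r$ is even in $\tau$, and we take $\tau\ge0$ throughout. The maximal regret under (1) is $\sigma^2M(\lambda,b)$, where

$$M(\lambda,b)=\sup\{r(\lambda,\tau):\ 0\le\tau\le b,\ \tau<\infty\}.$$

For finite $\lambda$ we write $r(\lambda,\infty)=\lim_{\tau\to\infty}r(\lambda,\tau)$.

### 2.3 The minimax regret threshold

Three properties of $r$ will be used.

**Lemma 1.**

*(i) The function $r(\cdot,0)$ is strictly decreasing on $[0,\infty]$. For $0<\tau<\infty$ there is a $\bar\lambda(\tau)\in(0,\infty)$ such that $r(\cdot,\tau)$ is strictly decreasing on $[0,\bar\lambda(\tau)]$ and strictly increasing on $[\bar\lambda(\tau),\infty]$. The function $\bar\lambda$ is strictly decreasing.*

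*(ii) Let $0<\lambda<\infty$. Either $\partial_\tau r(\lambda,\cdot)$ is negative on $(0,\infty)$, or there are $0<u\le v<\infty$ with $v\ge\sqrt3$ such that it is negative on $(0,u)$, positive on $(u,v)$ and negative on $(v,\infty)$.*

*(iii) There is a continuous function $\lambda_e:(0,\infty]\to(0,\infty)$ such that*

$$\operatorname{sgn}\{r(\lambda,\tau)-r(\lambda,0)\}=\operatorname{sgn}\{\lambda-\lambda_e(\tau)\}\qquad(0\le\lambda<\infty,\ 0<\tau\le\infty). \tag{4}$$

*Moreover, $\lambda_e(\tau)\to\infty$ as $\tau\to0$.*

Thus $\bar\lambda(\tau)$ is the best threshold at $\tau$, while $\lambda_e(\tau)$ equalizes the regret at $0$ and at $\tau$. Parts (i) and (ii) of the next result are Theorem 2 of Droge (2002). Part (iii) is the formula from which we obtain them.

**Theorem 1.**

*(i) For each $b\in(0,\infty]$, the function $M(\cdot,b)$ has exactly one minimizer $\lambda_S(b)$ in $[0,\infty]$.*

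*(ii) The function $r(\lambda_S(\infty),\cdot)$ has exactly one local maximizer $\bar\tau_\infty$ in $(0,\infty)$. We have $\lambda_S(b)=\lambda_S(\infty)$ for $b\ge\bar\tau_\infty$, and $\lambda_S(b)\to\infty$ as $b\to0$. On $(0,\bar\tau_\infty]$, the threshold $\lambda_S(b)$ is strictly decreasing and its maximal regret $\sigma^2M(\lambda_S(b),b)$ is strictly increasing in $b$.*

*(iii) For each $b\in(0,\infty]$,*

$$\lambda_S(b)=\max\{\lambda_e(t),\bar\lambda(t)\},\qquad t=\min(b,\bar\tau_\infty). \tag{5}$$

### 2.4 Discussion

Several ingredients are known. Formula (A2) below is standard in the thresholding literature. Balancing the origin against a distant point is the method of Donoho & Johnstone (1994) for a risk ratio, and of Droge (1998) for the regret. Droge (2002) already observes that the restricted optimum either equals $\bar\lambda(b)$ or equalizes the regret at $0$ and $b$.

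Lemma 1(i) is also in Droge (2002). We keep his auxiliary function $h$, but differentiate it in closed form. Mousavi, Maleki & Baraniuk (2015) prove quasi-convexity in the threshold for Bayes risks as well. The shape described in Lemma 1(ii), including the constant $\sqrt3$, is due to Droge (1998). The log-concavity in its proof is a special case of a theorem of Prékopa (1973), although we check it directly. We know Droge (1998) only through the account in Droge (2002), and claim no novelty for our proofs of Lemma 1(ii) and of $r\ge0$.

Apart from the removal of the $\chi^2$ series, the simplification lies in three places.

1. The unrestricted solution is found by minimizing $\lambda_e$. It is no longer necessary to determine for which $\lambda$ a positive local maximum exists, or how its position and height vary with $\lambda$.
2. The inequality $\lambda_S(\infty)>\bar\lambda(\bar\tau_\infty)$ makes the solution constant for large $b$. Droge (2002) obtains it from the approximations $0.545$ and $0.0316$. Here it holds because every threshold has unrestricted maximal regret at least $1/4$, whereas the zero threshold has regret at most $1/4$ when $\tau\ge\sqrt3$.
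3. Monotonicity and the limit at $b=0$ are read off from (5). No implicit differentiation, asymptotics of $\bar\lambda$, or further distinction of cases is needed.

## 3 Application to orthogonal series regression

Consider regression at $n$ fixed design points with independent $N(0,\sigma^2)$ errors and known $\sigma$. Expand the regression function in a basis that is orthonormal on the design, and suppose that its coefficients satisfy $|\theta_j|\le c_j$, where $c_j>0$. The empirical coefficients are then $N(\theta_j,\sigma^2)$.

Apply the soft threshold $\sigma\lambda_j$ to the $j$th empirical coefficient, and take as loss the sum of squared errors at the design points. By Parseval's identity, the regret relative to ideal coordinatewise linear shrinkage is $\sigma^2\sum_j r(\lambda_j,\theta_j/\sigma)$. Its supremum is $\sigma^2\sum_jM(\lambda_j,c_j/\sigma)$, which is minimized exactly when $\lambda_j=\lambda_S(c_j/\sigma)$ for all $j$. This recovers the soft threshold part of Corollary 2 of Droge (2002).

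## Appendix

**Derivatives of the regret.** Write

$$P=\Pr(|\tau+Z|\le\lambda),\qquad f=\partial_\lambda P=\phi(\lambda-\tau)+\phi(\lambda+\tau)=2e^{-\tau^2/2}\phi(\lambda)\cosh(\lambda\tau).$$

The error $W=\eta_\lambda(\tau+Z)-\tau$ equals $Z+\lambda$, $-\tau$ or $Z-\lambda$, according as $\tau+Z$ lies below, in or above $[-\lambda,\lambda]$. It is 1-Lipschitz in $\lambda$ and in $\tau$, and $|W|\le|Z|+\min(\lambda,\tau)$. We may therefore take limits and derivatives under the expectation in (3). This gives the continuous boundary values

$$r(0,\tau)=\frac1{1+\tau^2},\qquad r(\infty,\tau)=\frac{\tau^4}{1+\tau^2},\qquad r(\lambda,\infty)=\lambda^2, \tag{A1}$$

and, using $\int_x^\infty z\phi(z)\,dz=\phi(x)$, the derivatives

$$\partial_\tau r=2\tau\{P-(1+\tau^2)^{-2}\}, \tag{A2}$$

$$\partial_\lambda r=2\{\lambda(1-P)-f\}, \tag{A3}$$

$$\partial_\lambda\partial_\tau r=2\tau f>0\qquad(\tau>0). \tag{A4}$$

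**Proof of Lemma 1.** *(i).* For $\lambda>0$, (A3) shows that $\partial_\lambda r$ has the sign of $h=1-P-f/\lambda$. This function tends to $-\infty$ as $\lambda\to0$ and to $0$ as $\lambda\to\infty$. Since $\partial_\lambda f=\{\tau\tanh(\lambda\tau)-\lambda\}f$, we have

$$\partial_\lambda h=\frac{f}{\lambda^2}\{1-\lambda\tau\tanh(\lambda\tau)\}.$$

If $\tau=0$, then $h$ increases strictly to $0$ and so is negative. If $\tau>0$, then $h$ first increases strictly and then decreases strictly to $0$, because $x\tanh x$ increases from $0$ to $\infty$. Hence $h$ has a single zero $\bar\lambda(\tau)$, where it passes from negative to positive values. For $\tau'>\tau$, (A4) gives $\partial_\lambda r(\bar\lambda(\tau),\tau')>0$, so that $\bar\lambda(\tau')<\bar\lambda(\tau)$.

*(ii).* For $\tau>0$, (A2) shows that $\partial_\tau r$ has the sign of $H-1$, where

$$H(\tau)=(1+\tau^2)^2P=2(1+\tau^2)^2e^{-\tau^2/2}\int_0^\lambda\phi(x)\cosh(\tau x)\,dx .$$

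We have $H(0)<1$, and $H(\tau)\to0$ as $\tau\to\infty$. On $[0,\sqrt3]$ both $(1+\tau^2)^2e^{-\tau^2/2}$ and the integral increase strictly, and so does $H$. Next, from $P=\int_0^{2\lambda}\phi(\lambda-\tau-s)\,ds$ we obtain

$$-\frac{\partial_\tau P}{P}=\frac{\phi(\lambda-\tau)-\phi(\lambda+\tau)}{P}=\frac{1-e^{-2\lambda\tau}}{\int_0^{2\lambda}e^{s(\lambda-\tau)-s^2/2}\,ds}.$$

The last numerator increases in $\tau$ and the last denominator decreases. Therefore $(\log H)'=4\tau/(1+\tau^2)+\partial_\tau P/P$ is strictly decreasing on $[1,\infty)$.

It follows that $H$ increases strictly up to a point $m\ge\sqrt3$ and decreases strictly afterwards. If $H(m)<1$, the first alternative holds. Otherwise the second holds with $[u,v]=\{H\ge1\}$, an interval containing $m$.

*(iii).* Put $D(\lambda,\tau)=r(\lambda,\tau)-r(\lambda,0)$. This is continuous and strictly increasing in $\lambda$, by (A4) if $0<\tau<\infty$, and by (A1) and (i) if $\tau=\infty$. By (A1) it is negative at $\lambda=0$ and positive for large $\lambda$. Its unique zero $\lambda_e(\tau)$ satisfies (4).

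For each $\lambda\in(0,\infty)$, the function $D(\lambda,\cdot)$ is continuous on $(0,\infty]$. By (4), the sets $\{\lambda_e<\lambda\}$ and $\{\lambda_e>\lambda\}$ are therefore open, so $\lambda_e$ is continuous. By (ii), the second set contains all sufficiently small $\tau>0$. Hence $\lambda_e(\tau)\to\infty$ as $\tau\to0$. □

**Proof of Theorem 1.**

*(a) The smallest equalizing threshold.* By Lemma 1(iii), $\lambda_e$ attains its minimum $L\in(0,\infty)$ at some $T\in(0,\infty]$. By (4),

$$r(L,\tau)\le r(L,0)=r(L,T)\qquad(0\le\tau\le\infty). \tag{A5}$$

By Lemma 1(ii), $r(L,\cdot)$ is eventually strictly decreasing, so $T$ is finite. The same statement shows that $T$ is its only positive local maximizer and that $T\ge\sqrt3$.

Taking $L^2$-norms in $|Z|\le|\eta_L(Z)|+L$ gives $1\le\sqrt{r(L,0)}+\sqrt{r(L,\infty)}$. Together with (A5), this yields

$$r(L,T)\ \ge\ \frac14\ \ge\ \frac1{1+T^2}=r(0,T).$$

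Thus $r(\cdot,T)$ is not strictly decreasing on $[0,L]$, and Lemma 1(i) gives

$$\lambda_e(T)=L>\bar\lambda(T). \tag{A6}$$

*(b) Intervals inside $[0,T]$.* Let $L\le\lambda<\infty$. By (A4), $\partial_\tau r(\lambda,T)\ge\partial_\tau r(L,T)=0$, so the second alternative of Lemma 1(ii) holds with $u\le T\le v$. Hence $r(\lambda,\cdot)$ decreases strictly on $[0,u]$ and increases strictly on $[u,T]$. In particular,

$$r(\lambda,a)<\max\{r(\lambda,0),r(\lambda,t)\}\qquad(0<a<t\le T). \tag{A7}$$

For $\lambda=\lambda_e(t)\ge L$ the right-hand side is $r(\lambda,0)$, and (4) gives $\lambda_e(t)<\lambda_e(a)$. So $\lambda_e$ is strictly decreasing on $(0,T]$.

*(c) Optimality and uniqueness.* Given $b\in(0,\infty]$, put $t=\min(b,T)$ and $\ell=\max\{\lambda_e(t),\bar\lambda(t)\}$. Then

$$M(\ell,b)=r(\ell,t).$$

For $b\le T$ this follows from (A7), since $r(\ell,0)\le r(\ell,t)$ by (4). For $b\ge T$ it follows from (A5), since $\ell=L$ by (A6).

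Now let $\lambda\in[0,\infty]$ differ from $\ell$. If $\lambda>\ell$ or $\ell=\bar\lambda(t)$, Lemma 1(i) gives $r(\lambda,t)>r(\ell,t)$. Otherwise $\lambda<\ell=\lambda_e(t)$, and Lemma 1(i) gives $r(\lambda,0)>r(\ell,0)=r(\ell,t)$. In both cases $M(\lambda,b)>M(\ell,b)$.

This proves (i), with $\lambda_S(b)=\ell$. In particular $\lambda_S(\infty)=L$, so $\bar\tau_\infty$ exists and equals $T$ by (a). This proves (iii).

*(d) Dependence on $b$.* By (5), $\lambda_S$ is constant on $[T,\infty]$. On $(0,T]$ it is the maximum of two strictly decreasing functions, hence strictly decreasing, and $\lambda_S(b)\ge\lambda_e(b)\to\infty$ as $b\to0$. Finally, if $0<a<b\le T$, then $\lambda_S(a)\ne\lambda_S(b)$, and uniqueness in (i) gives

$$M(\lambda_S(a),a)<M(\lambda_S(b),a)\le M(\lambda_S(b),b).$$

This proves (ii). □

**Nonnegativity of the regret.** The case $\lambda=\infty$ is covered by (A1), so let $\lambda$ be finite. We have $EW=0$ at $\tau=0$, and $\partial_\tau EW=-P$. Since $P$ is nonincreasing in $\tau\ge0$, it follows that $|EW|\ge\tau P$. Integration by parts gives $\operatorname{Cov}(W,Z)=1-P$, whence the Cramér–Rao bound $\operatorname{Var}W\ge(1-P)^2$. By (2) with $k=1-P$,

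$$EW^2\ge(1-P)^2+P^2\tau^2\ge\frac{\tau^2}{1+\tau^2}.\qquad\square$$
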